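# Time Versus Evaluations: The Cost of Finding Approximate Second-Order Stationary Solutions for Non-convex Linearly Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the number of derivative evaluations needed to find a second-order stationary point (SOSP) under $m$ linear constraints depends on how long the algorithm may compute. We consider the active-set notion SOSP1 and the feasible-direction notion SOSP2, whose exact versions coincide under strict complementarity (SC). We prove that, in time $2^k\cdot\mathrm{poly}$, an $(\epsilon,\sqrt\epsilon)$-SOSP2 costs
$$\widetilde\Theta\Big(\epsilon^{-3/2}+\big(m/(k\sqrt\epsilon)\big)^{3/2}\Big)$$
gradient and Hessian evaluations, for every $1\le k\le m$. The upper bound is unconditional and deterministic. The lower bound assumes the non-uniform exponential time hypothesis. For polynomial time, $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ already implies that the exponent $3/2$ of $m$ is optimal. The lower bounds hold for nonnegativity constraints and for instances that satisfy SC. On the same instances, an SOSP1 takes polynomial time and $\mathcal O(\epsilon^{-3/2})$ evaluations.

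## 1 Introduction

We study the minimization of a smooth, possibly non-convex function over a polyhedron,
$$\operatorname*{minimize}_x\ f(x),\qquad x\in\mathcal X\triangleq\{x\in\mathbb R^d\mid Ax\le b\},\qquad A\in\mathbb R^{m\times d}.\tag{1}$$
Nonnegative matrix factorization and $\ell_1$-regularized estimation can both be put in this form.

Without constraints, extra computation does not save evaluations. Cubic regularization finds an $(\epsilon,\sqrt\epsilon)$-SOSP with $\mathcal O(\epsilon^{-3/2})$ evaluations and tractable steps [10]. In high dimension this count is optimal even with unlimited time [11].

With constraints, Lu, Razaviyayn, Yang, Huang and Hong [1] distinguish two notions, SOSP1 and SOSP2, and compare two kinds of methods. The methods of [3, 4] reach an SOSP2 in a number of iterations free of $m$, but each iteration takes time exponential in $m$. Their own method, SNAP, reaches an SOSP1 with cheap iterations, whose number grows linearly in $\min\{d,m\}$. They prove that the two exact notions agree under SC, and that a random linear perturbation of $f$ produces SC. They leave the relation between the approximate notions open.

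This suggests a question: *what does the exponential time buy?* On generic instances, can a fast algorithm reach an SOSP2 with as few evaluations as a slow one? Under standard complexity assumptions we show that it cannot, and we determine the rate at which time can be exchanged for evaluations.

**Related work.** Testing whether a point is an SOSP2 is coNP-hard [9, 2], and finding a local minimizer of a quadratic over a polytope is NP-hard [8]. On general polyhedra, the methods of [2, 3, 4, 7] take time exponential in $m$. Finding either kind of SOSP is PLS-hard when $\epsilon$ is written in binary [5], so we allow time polynomial in $1/\epsilon$, as [1] does. For SOSP1, [6] shows that approximate solutions of cubic models give $\mathcal O(\epsilon^{-3/2})$ evaluations, and studies the cost of solving those models. None of these works bounds from below the evaluations of a time-limited algorithm.

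Barrier methods certify curvature in a norm scaled by the slacks [12, 13, 14]. Our algorithm builds on them, on the geometry of analytic centers [15], and on Vavasis's idea of placing a grid on the concave part of a quadratic [16]. Our lower bound combines a variant of the chain function of [11], the short PCPs of [17], and a covering argument from the theory of selective and membership-comparable sets [19, 20]. Trade-offs of a similar flavor are known between time and samples in learning [23], and between memory and queries in convex optimization [24].

**Contributions of this work.**

1) We show that a fast algorithm that finds SOSP2s with few evaluations yields small circuits for 3SAT. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time method uses $\mathcal O(m^a)$ evaluations with $a<3/2$, even at constant accuracy and under SC. In particular, the linear dependence on $m$ that SNAP has for SOSP1 is impossible for SOSP2.

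2) We give the GRid-And-Barrier algorithm (GRAB), whose parameter $k$ moves it from polynomial to exponential time while its evaluation count falls to that of the unconstrained problem.

3) We show that the two bounds match along the whole curve, up to logarithmic factors.

**Notation.** Norms are Euclidean or spectral unless marked otherwise. The slack of constraint $j$ is $s_j(x)=b_j-A_jx$, and $\pi_{\mathcal X}$ is the projection onto $\mathcal X$. A tilde hides powers of $\log(m/\epsilon)$. We write $\mathsf{SAT}(\ell)$ for the size of the smallest Boolean circuit that decides 3SAT on formulas of at most $\ell$ bits.

## 2 Preliminaries

**Assumption 1.** The function $f$ is $C^2$ near $\mathcal X$. On $\mathcal X$, its Hessian is $1$-Lipschitz and has norm at most $L_1$. A point $x^{(1)}$ is given with $f(x^{(1)})-\inf_{\mathcal X}f\le\Delta$, where $L_1,\Delta\ge1$. For some $\omega>0$ and all $j$, we have $\|A_j\|\le1$ and $\omega\le s_j(x^{(1)})\le1$.

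A Hessian Lipschitz constant $L_2$ is reduced to $1$ by dividing $f$ and the tolerances by $L_2$. Any strictly feasible start meets the last condition after the rows are scaled.

**Definition 1 (SOSP1).** A point $x\in\mathcal X$ is an $(\epsilon_G,\epsilon_H)$-SOSP1 if $L_1\|\pi_{\mathcal X}(x-\nabla f(x)/L_1)-x\|\le\epsilon_G$, and $h^T\nabla^2f(x)h\ge-\epsilon_H\|h\|^2$ whenever $A_jh=0$ for all constraints $j$ active at $x$.

**Definition 2 (SOSP2).** A point $x\in\mathcal X$ is an $(\epsilon_G,\epsilon_H)$-SOSP2 if every $h$ with $x+h\in\mathcal X$ and $\|h\|\le1$ satisfies
$$\nabla f(x)^Th\ge-\epsilon_G,\tag{2a}$$
$$\nabla f(x)^Th\le0\ \Longrightarrow\ h^T\nabla^2f(x)h\ge-\epsilon_H.\tag{2b}$$

This is the form used in [2, 4, 5]. In [1], condition (2b) is written with $\nabla f(x)^Th=0$ and without the norm bound. Our lower bounds use (2b) only with equality, so they hold for that version too.

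SC holds if, at every KKT point, each active constraint has a positive multiplier. Under SC the two exact notions agree [1, Proposition 3].

**Model of computation.** The input consists of rational $A,b,x^{(1)},L_1,\Delta$, tolerances in $(0,1]$, and a bound on $\|\nabla f(x^{(1)})\|$. An *evaluation* takes a rational $x\in\mathcal X$ and an integer $p$ in unary. It returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$ in binary, with error at most $2^{-p}$. An algorithm must work with every such oracle. Time is counted in bit operations, and "poly" means a polynomial in the input length, $L_1$, $\Delta$, $1/\epsilon_G$ and $1/\epsilon_H$. In the pair $(\epsilon,\sqrt\epsilon)$ we take $\epsilon$ to be a power of $1/4$.

**Definition 3.** A *standard instance* has $\mathcal X=\mathbb R^m_+\times\mathbb R^{d-m}$, $x^{(1)}=(\mathbf 1/m,0)$, $L_1=\Delta=1$ and $\|\nabla f(x^{(1)})\|\le1$.

## 3 Separation of SOSP1 and SOSP2 on Generic Instances

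We begin with the feature of SOSP2 that drives the separation.

*Example 1.* Let $f(y,z)=\beta y-y^2+\theta z$ near the origin, with $y\ge0$ and $0<\beta\le\theta\le\epsilon<1/4$. The origin is an $(\epsilon,\sqrt\epsilon)$-SOSP1. The feasible direction $h=(1/2,-\beta/(2\theta))$ is orthogonal to the gradient and has $h^T\nabla^2f\,h=-1/2$, so the origin is not an $(\epsilon,\sqrt\epsilon)$-SOSP2. The residual gradient in the free variable cancels the multiplier of the constraint. ∎

An algorithm can respond by finding the negative curvature, which costs time, or by reducing the residual gradient, which costs evaluations. The next two lemmas make each response expensive. The proofs for this section are in Appendices A and C.

**Lemma 1.** There are a rational constant $\gamma\in(0,1)$ and a polynomial-time map with the following property. It sends each 3SAT formula of at most $\ell$ bits to a rational symmetric matrix $Q$ with $\|Q\|\le1$, of order $n(\ell)$, where $\ell\le n(\ell)=\mathcal O(\ell\log^{\mathcal O(1)}\ell)$.

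- If the formula is satisfiable, then $w^TQw\le-\gamma$ for some unit vector $w\ge0$.
- Otherwise $y^TQy\ge\gamma\|y\|^2$ for all $y\ge0$.

We call $y\ge0$ a *witness* for $Q$ if $y^TQy<\gamma\|y\|^2$. A witness proves that the formula is satisfiable.

**Lemma 2.** For every integer $T\ge1$ there is a family of functions $\chi_\sigma$ in dimension $\mathcal O(T\log 2T)$, indexed by sign vectors $\sigma$ of that dimension, with these properties.

1. The Hessian of $\chi_\sigma$ is bounded and Lipschitz with absolute constants. Also $\chi_\sigma(0)\le0$, $\|\nabla\chi_\sigma(0)\|\le2$ and $\chi_\sigma(z)\ge\|z\|^2/4-4T$.
2. Given $\sigma$, the value, gradient and Hessian at a rational point can be computed exactly in polynomial time.
3. For uniformly random $\sigma$, an algorithm making fewer than $T$ evaluations outputs a point with $\|\nabla\chi_\sigma\|\ge1/2$ with probability at least $5/6$.

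There is a third response: moving slightly off the boundary raises the gradient along the hidden direction and so blocks it. To make this expensive, we place $M$ formulas side by side. Blocking all of them works only when the residual gradient is $\mathcal O(\sqrt\epsilon/M)$. Otherwise the algorithm must solve at least one formula, although it may choose which.

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le c$, $\ell\ge2$ and $M\triangleq\lfloor m/n(\ell)\rfloor\ge C/\sqrt\epsilon$. Then there is a dimension $d\le(m/\epsilon)^C$ for which the following holds.

Let $q\in\mathbb R^d$ be a random vector with $\|q\|\le\sqrt\epsilon/M$; the choice $q=0$ is allowed. Suppose that a randomized algorithm runs in time $\tau$ and makes at most
$$c\,(M/\sqrt\epsilon)^{3/2}$$
evaluations. Suppose that, whenever $f(x)+q^Tx$ is almost surely a standard instance of size $(d,m)$, the algorithm returns an $(\epsilon,\sqrt\epsilon)$-SOSP2 of it with probability at least $2/3$ over $q$ and its own coins. Then
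$$\mathsf{SAT}(\ell)\le(\tau m/\epsilon)^C.$$

**Corollary 1.** Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $\epsilon\le c$ and $a<3/2$. No randomized polynomial-time algorithm finds an $(\epsilon,\sqrt\epsilon)$-SOSP2, with probability $2/3$ and $\mathcal O(m^a)$ evaluations, on all standard instances that satisfy SC.

SOSP1 has no such cost. As in the model-based approach of [6], one can run the steps of SNAP on a local model, where they need no evaluations.

**Proposition 1.** On standard instances, an $(\epsilon,\sqrt\epsilon)$-SOSP1 can be found in deterministic polynomial time with $\mathcal O(\epsilon^{-3/2})$ evaluations.

Thus SC makes the exact notions equal but, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the approximate notions differ polynomially in cost.

## 4 GRAB for Computing SOSP2

### 4.1 Algorithm Description

Fix an integer $1\le k\le m$. Let $r$ be the largest power of $1/2$ such that
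$$\delta\triangleq r^2\le10^{-4}\min\{\epsilon_G,\ \epsilon_H^2,\ k\epsilon_H/m\},\tag{3}$$
and set $\mu=\delta/m$. The algorithm decreases the potential
$$\Phi=f+\mu B,\qquad B(x)=\sum_{j=1}^m\big(s_j(x)-\log s_j(x)\big).$$
Each round makes one evaluation, at a center $\bar x$. This gives a vector $g$ and a symmetric matrix $H$ within $\delta/10$ of $\nabla f(\bar x)$ and $\nabla^2f(\bar x)$. The rest of the round uses only the model
$$\varphi(x)=g^T(x-\bar x)+\tfrac12(x-\bar x)^TH(x-\bar x)+r\|x-\bar x\|^2+\mu B(x).\tag{4}$$

> **Algorithm 1: GRAB**
>
> **Input:** $x^{(1)},\epsilon_G,\epsilon_H,k$. **For** $i=1,2,\dots$:
>
> 1. Evaluate at $\bar x=x^{(i)}$ and form the model (4).
> 2. Compute $x$ by Lemma 3. If $\|x-\bar x\|\ge r$, set $x^{(i+1)}=x$ and start the next round.
> 3. Compute $h$ by Lemma 5. If $h^THh\ge-0.9\epsilon_H$, output $x$.
> 4. Otherwise set $x^{(i+1)}=x+\epsilon_Hh/2$, rounded as in Appendix B.1.

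**The centering step (line 2).** At a strictly feasible $x$, define the slack ratios and the local norm by
$$v_j(h)=\frac{s_j(x+h)}{s_j(x)},\qquad u(h)=v(h)-\mathbf 1,\qquad\|h\|_x^2=\|h\|^2+\|u(h)\|^2.$$

**Lemma 3.** In each round one can find, in polynomial time, a strictly feasible $x$ with $\varphi(x)\le\varphi(\bar x)$ and $\|x-\bar x\|\le2r$. Moreover, either $\|x-\bar x\|\ge r$, or for all $h$,
$$|\nabla\varphi(x)^Th|\le\tfrac\mu2\|h\|_x\quad\text{and}\quad h^T\nabla^2\varphi(x)h\ge-\mu\|h\|_x^2.\tag{5}$$

**Locating the relevant directions.** At a centered point, the slope of $f$ along a feasible direction controls the slack ratios.

**Lemma 4.** Suppose that $\|x-\bar x\|<r$ and (5) holds. If $x+h\in\mathcal X$ and $\|h\|\le1$, then
$$\tfrac\mu2\|v(h)\|_1-6\delta\ \le\ \nabla f(x)^Th\ \le\ \tfrac{3\mu}2\|v(h)\|_1+4\delta.$$

Hence (2a) holds at $x$, and every direction tested in (2b) belongs to the convex set
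$$K=\{h\mid\|h\|\le1,\ v(h)\ge0,\ \mathbf 1^Tv(h)\le12m\}.$$

**The grid step (line 3).** By (5), the quadratic $h^THh$ becomes convex after adding $3r\|h\|^2+2\mu\|v(h)-\xi\|^2$, for any vector $\xi$. We try every $\xi$ in a grid on the simplex that contains $v(K)$.

**Lemma 5.** Under (5), one can find in time $\binom{m+k}{k}\cdot\mathrm{poly}$ a vector $h\in K$ with
$$h^THh\le\min_{h'\in K}h'^THh'+0.07\epsilon_H.$$

### 4.2 Theoretical Guarantees

The proofs for this section are in Appendix B.

**Theorem 2 (Complexity of GRAB).** Under Assumption 1, GRAB returns an $(\epsilon_G,\epsilon_H)$-SOSP2 in time $\binom{m+k}{k}\cdot\mathrm{poly}$. The number of evaluations is
$$\mathcal O\left(\Big(\Delta+\delta\log\frac1\omega\Big)\max\left\{\frac1{\epsilon_G^{3/2}},\ \frac1{\epsilon_H^3},\ \Big(\frac m{k\epsilon_H}\Big)^{3/2}\right\}\right).$$

*Remark 1.* Theorem 2 does not need SC. It is consistent with the hardness of testing (2b), because GRAB tests only points that it has centered itself.

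## 5 The Trade-off Between Time and Evaluations

**Assumption 2.** For some constant $a$ and all large $\ell$, $\mathsf{SAT}(\ell)\ge2^{\ell/\log^a\ell}$.

By the sparsification lemma [22], this follows from the non-uniform exponential time hypothesis, in the form that 3SAT on $n$ variables needs circuits of size $2^{\Omega(n)}$ for all large $n$.

**Theorem 3.** Suppose that Assumption 2 holds, $1\le k\le m$, and $\epsilon$ is below an absolute constant. On standard instances, the number of evaluations that is necessary and sufficient to find an $(\epsilon,\sqrt\epsilon)$-SOSP2 in time $2^k\cdot\mathrm{poly}$ is
$$\widetilde\Theta\left(\epsilon^{-3/2}+\Big(\frac m{k\sqrt\epsilon}\Big)^{3/2}\right).$$
The lower bound covers randomized algorithms with success probability $2/3$, and instances that satisfy SC. Its hidden factors may depend on $a$ and on the polynomial.

*Remark 2.* The unconstrained count $\widetilde{\mathcal O}(\epsilon^{-3/2})$ is therefore reached at running time $2^{\widetilde\Theta(m\sqrt\epsilon)}\cdot\mathrm{poly}$, and not earlier.

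*Remark 3.* Some complexity assumption is unavoidable. Choosing the best grid point in Lemma 5 is an NP optimization problem. If $\mathrm P=\mathrm{NP}$, then GRAB with $k=m$ can be implemented in polynomial time.

## 6 Connection with Existing Work and Future Work

Table 1 compares the guarantees at tolerance $(\epsilon,\sqrt\epsilon)$.

**Table 1.** Time and evaluations on standard instances.

| Method | Point | Time | Evaluations |
|---|---|---|---|
| SNAP [1] | SOSP1 | poly | $\widetilde{\mathcal O}(m\epsilon^{-2})$ |
| Proposition 1 | SOSP1 | poly | $\mathcal O(\epsilon^{-3/2})$ |
| Second-order LC-TRACE [4] | SOSP2 | $\exp(\mathcal O(m))\cdot$poly | $\widetilde{\mathcal O}(\epsilon^{-3/2})$ |
| **GRAB** | SOSP2 | $2^k\cdot$poly | $\widetilde{\mathcal O}(\epsilon^{-3/2}+(m/k)^{3/2}\epsilon^{-3/4})$ |
| **Any method** (Assumption 2) | SOSP2 | $2^k\cdot$poly | $\widetilde\Omega(\epsilon^{-3/2}+(m/k)^{3/2}\epsilon^{-3/4})$ |

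Two questions remain open. As is usual for such lower bounds, our hard instances have dimension at least the number of evaluations, and we do not know the trade-off when $d=\mathcal O(m)$. Also, Theorem 1 covers perturbations of norm up to $\sqrt\epsilon/M$. This suffices for SC, but larger perturbations might lower the cost.

## A Proofs Related to the Lower Bound

### A.1 Proof of Lemma 1

We use the quasi-linear PCP theorem [17], followed by the standard linear-size occurrence reduction [18]. Together they give rational constants $\alpha\in(0,1)$, $D\ge1$, and a polynomial-time reduction with these properties:

- A formula of at most $\ell$ bits becomes a 3-CNF formula with $n_0=\mathcal O(\ell\log^{\mathcal O(1)}\ell)$ clauses, in which each variable occurs at most $D$ times.
- Satisfiable formulas stay satisfiable.
- If the input is unsatisfiable, every assignment violates at least $\alpha n_0$ clauses.

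Give $y\in\mathbb R^{3n_0}$ one coordinate for each occurrence of a literal. Two occurrences *conflict* if they are opposite literals in different clauses. Let $W$ be the adjacency matrix of the conflicts, so $\|W\|\le D$. Let $p_i$ be the sum of the three coordinates of clause $i$, and let $\bar p$ be the mean of the $p_i$. Put
$$t=\sqrt{n_0}\,\bar p,\qquad e=\|p-\bar p\mathbf 1\|,\qquad\Lambda=D^2/\alpha+D+1.$$
Define $Q$ by
$$4\Lambda\,y^TQy=\tfrac12y^TWy+\Lambda e^2-\tfrac\alpha2t^2.$$
This is a rational quadratic form. Since $t^2+e^2=\|p\|^2\le3\|y\|^2$, we have $\|Q\|\le1$. Set $\gamma=\alpha/(16\Lambda)$.

If the formula is satisfiable, choose one true literal in each clause. Let $w$ equal $1/\sqrt{n_0}$ on these occurrences and $0$ elsewhere. Then $w^TWw=0$, $e=0$ and $t=1$, so $w^TQw=-2\gamma$.

Now suppose that the formula is unsatisfiable. Every selection of one occurrence per clause contains at least $\alpha n_0$ conflicts. To see this, set a variable to true exactly when its positive literal is selected somewhere. Each violated clause has selected a negative literal that conflicts with a selected positive one, and different clauses give different conflicts.

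Given $y\ge0$, rescale the coordinates of each clause to have sum $\bar p$, using equal coordinates if $p_i=0$. Call the result $y'$. Then $\|y'\|\le t$ and $\|y-y'\|\le e$. Selecting occurrences independently with probabilities $y'/\bar p$ shows that $\frac12y'^TWy'\ge\alpha n_0\bar p^2=\alpha t^2$; this is trivial if $\bar p=0$. Therefore
$$4\Lambda\,y^TQy\ge\tfrac\alpha2t^2-Dte-\tfrac D2e^2+\Lambda e^2\ge\tfrac\alpha4(t^2+e^2)\ge\tfrac\alpha4\|y\|^2.$$
Here we used $Dte\le\alpha t^2/4+D^2e^2/\alpha$, and $\|p\|\ge\|y\|$ for $y\ge0$.

Finally, pad $Q$ with an identity block to a common order $n(\ell)$. ∎

### A.2 Proof of Lemma 2

The construction is a piecewise polynomial variant of the chain in [11]. Let $\zeta(s)=6s^5-15s^4+10s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $\zeta''$ is Lipschitz, $0\le\zeta'\le2$, and $\zeta'\ge1$ on $[1/4,3/4]$. With $R=400$, put
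$$\Gamma(a)=\zeta(2a-1),\qquad\Psi(a)=4\zeta\big((a+2)/4\big),\qquad\rho(w)=\zeta\big(2-\|w\|^2/R^2\big)\,w.$$
Thus $\rho(w)=w$ for $\|w\|\le R$. Everywhere, $\|\rho\|\le\sqrt2R$ and $\|\nabla\rho\|\le9$.

Let $n'$ be the least perfect square exceeding $16R^2\log(6T^2)$. Split $z$ and $\sigma$ into $T$ blocks of length $n'$. Set $e_i=\sigma_i/\sqrt{n'}$, $a_i=e_i^T\rho(z_i)$ and $a_0=1$, and define
$$\chi_\sigma(z)=\tfrac14\|z\|^2-\sum_{i=1}^T\Gamma(a_{i-1})\Psi(a_i).$$

Each summand involves at most two consecutive blocks, and its Hessian is bounded and Lipschitz with absolute constants. The odd summands involve disjoint blocks, and so do the even ones. This gives the Hessian bounds. The other claims in items 1 and 2 follow directly from the formula.

**Step 1: the gradient is large if $a_T<1$.** Let $i$ be the first index with $a_i<1$. Then $\Gamma(a_{i-1})=1$, and
$$\nabla_{z_i}\chi_\sigma=\tfrac12z_i-\beta\,\nabla\rho(z_i)e_i,\qquad\beta=\Psi'(a_i)+\Gamma'(a_i)\Psi(a_{i+1})\in[0,18].$$
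The second term of $\beta$ is absent if $i=T$.

If $\|z_i\|>R$, this vector has norm at least $200-162$. Otherwise its component along $e_i$ is $a_i/2-\beta$. This is at most $-1/2$, because either $a_i<-1$ or $\beta\ge\Psi'(a_i)\ge1$.

**Step 2: each evaluation reveals one block.** Let $\chi^{(i)}$ keep only the first $i$ terms of the sum. It depends only on $\sigma_1,\dots,\sigma_i$. It agrees with $\chi_\sigma$ near any point at which $a_l<1/2$ for all $l\ge i$.

Pad the algorithm to $T-1$ queries and regard its output as query $T$. Consider the modified run in which query $i$ is answered using $\chi^{(i)}$. In this run, query $i$ is independent of $\sigma_l$ for $l\ge i$. At that query, Hoeffding's inequality gives
$$\Pr(a_l\ge1/2)\le\exp\big(-n'/(16R^2)\big)\le1/(6T^2).$$
With probability at least $5/6$, none of these events occurs. The modified and true runs then coincide, and Step 1 applies to the output. ∎

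### A.3 Proof of Theorem 1

**Step 1: the instance.** Take $M$ satisfiable formulas of at most $\ell$ bits, with matrices $Q_1,\dots,Q_M$ from Lemma 1. Let $Q=\mathrm{diag}(Q_1,\dots,Q_M,I)$ have order $m$. Let $\eta\le1$ be a power of $1/2$, and put $T=\eta^{-3}$. For $x=(y,z)$ with $y\ge0$, define
$$F(y,z)=\tfrac12y^TQy+P(\|y\|^2)+\eta^3\chi_\sigma(z/\eta),\qquad P(s)=\frac{s^2}{1+s}.\tag{6}$$

We have $P(s)\ge s-1$, $0\le P'(s)\le\min\{1,2s\}$ and $0\le P''(s)\le2$. Hence the Hessian of $P(\|y\|^2)$ has norm at most $12\|y\|^2$. Since $P(s)=s-1+1/(1+s)$, that Hessian is also bounded and Lipschitz with absolute constants.

Fix an absolute integer $C_0\ge7$ that bounds both the norm and the Lipschitz constant of $\nabla^2F$, and such that $\|\nabla^2_{zz}F\|\le C_0\eta$. Put $f=F/C_0$. We have
$$F(x^{(1)})\le1,\qquad\|\nabla F(x^{(1)})\|\le5,\qquad F\ge\tfrac12\|y\|^2+\tfrac\eta4\|z\|^2-5.$$
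It follows that $f+q^Tx$ is a standard instance whenever $q'\triangleq C_0q$ has norm at most $\eta^2/8$.

Set $\lambda=C_0\sqrt\epsilon$ and $t^2=(C_0+2)\lambda/\gamma$. Choose $\eta$ so that
$$\frac{18t^2}{\gamma M}\le\eta^2<\frac{72t^2}{\gamma M}.\tag{7}$$
For $C$ large and $c$ small, the hypotheses of the theorem give
$$\eta\le\lambda\le1,\qquad\|q'\|\le\eta^2/8,\qquad T>c(M/\sqrt\epsilon)^{3/2}.$$
The dimension is $d=m+\mathcal O(T\log2T)\le(m/\epsilon)^C$.

**Step 2: an SOSP2 with a residual gradient contains a witness.** Let $x=(y,z)$ be an $(\epsilon,\sqrt\epsilon)$-SOSP2 of $f+q^Tx$, and suppose that $\|\nabla_zF(x)\|\ge\eta^2/2$. We claim that some block $y_j$ is a witness for $Q_j$.

The point $x$ is a $(\lambda^2,\lambda)$-SOSP2 of $F+q'^Tx$. Suppose that no block is a witness, so $y^TQy\ge\gamma\|y\|^2$. The vector $g=\nabla_yF=Qy+2P'(\|y\|^2)y$ then satisfies
$$g^Ty\ge\gamma\|y\|^2,\qquad\|g\|\le3\|y\|.$$
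Apply (2a) to $h=(-y/\max\{1,\|y\|\},0)$. This gives
$$\frac{\gamma\|y\|^2}{\max\{1,\|y\|\}}\le\lambda^2+\|q'\|\le2\lambda^2.$$
For small $\lambda$, it follows that $\|y\|^2\le2\lambda^2/\gamma$.

Let $w_1,\dots,w_M\in\mathbb R^m_+$ be the unit vectors of Lemma 1, each placed in its own block. They are orthonormal, so some $j$ has $|g^Tw_j|\le3\|y\|/\sqrt M$. By (7),
$$t|g^Tw_j|\le\gamma\|y\|^2+\frac{9t^2}{4\gamma M}\le g^Ty+\frac{\eta^2}8.\tag{8}$$

Let $\nu=\nabla_zF/\|\nabla_zF\|$, and consider the directions
$$h(\theta)=(\theta y+tw_j,\ \theta\nu/2),\qquad-1\le\theta\le1.$$
They are feasible because $(1+\theta)y+tw_j\ge0$. For small $\lambda$, their norms are at most $\|y\|+t+1/2\le1$. Their slopes are
$$(\nabla F+q')^Th(\theta)=\theta\big(g^Ty+\tfrac12\|\nabla_zF\|\big)+t\,g^Tw_j+q'^Th(\theta).$$
The bracket is at least $g^Ty+\eta^2/4$. By (8), the sum of the last two terms has absolute value at most $g^Ty+\eta^2/4$. Thus the slope is nonnegative at $\theta=1$ and nonpositive at $\theta=-1$, so it vanishes at some $\theta$.

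For this direction,
$$h^T\nabla^2F(x)h\le-\gamma t^2+2t\|y\|+13\|y\|^2+\tfrac14C_0\eta\le-2\lambda+\mathcal O(\lambda^{3/2}).$$
For small $\lambda$ this is less than $-\lambda$, which contradicts (2b). The claim follows.

Now draw $\sigma$ uniformly. The algorithm makes fewer than $T$ evaluations, so by Lemma 2 its output has $\|\nabla_zF\|\ge\eta^2/2$ with probability at least $5/6$. It succeeds with probability at least $2/3$. Hence, for any $M$ satisfiable formulas, its output contains a witness for one of them with probability at least $1/2$.

**Step 3: from one formula in $M$ to all formulas.** Let $\mathcal S$ be any nonempty set of satisfiable formulas of at most $\ell$ bits. Draw the $M$ formulas independently and uniformly from $\mathcal S$. By Step 2, some position $j$ receives a witness with probability at least $1/(2M)$. By averaging, we can fix the other formulas, $\sigma$, $q$ and the coins so that position $j$ receives a witness for at least a $1/(2M)$ fraction of $\mathcal S$.

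Build a circuit with these choices hard-wired. It places its input formula in position $j$, simulates the algorithm for $\tau$ steps, and accepts if block $j$ of the output is a witness. By Lemma 1, it never accepts an unsatisfiable formula.

The oracle used throughout computes $f$ and its derivatives exactly, adds the linear term using as many bits of $q$ as the query requires, and rounds. In $\tau$ steps, only $\mathcal O(\tau+\log d)$ bits of each coordinate of $q$ are needed. The circuit therefore has size polynomial in $\tau$, $m$ and $1/\epsilon$.

Start with the set of all satisfiable formulas, remove those accepted, and repeat. There are fewer than $2^{\ell+1}$ formulas, so none remains after $2M(\ell+1)$ repetitions. The disjunction of these circuits decides 3SAT and has size at most $(\tau m/\epsilon)^C$. ∎

### A.4 Proof of Corollary 1

Take $q$ uniform in the ball allowed by Theorem 1. Then SC holds almost surely [1, Proposition 2]. Indeed, fix an active set and one active constraint with zero multiplier. The KKT equation expresses $q$ as a locally Lipschitz function of the $d-1$ remaining coordinates and multipliers, so such $q$ form a null set.

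Suppose that the algorithm exists. Choose an integer $p\ge2$ with $\frac32(1-1/p)>a$, and put $m=n(\ell)^p$. Then $M=m^{1-1/p}$. For large $\ell$, Theorem 1 applies with $\tau$ polynomial in $\ell$. Thus $\mathsf{SAT}(\ell)$ is polynomially bounded, and $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

## B Proofs of GRAB

### B.1 Descent Inequality and Precision

Each term of $B$ is positive, so $\Phi\ge\inf f$. Also
$$\Phi(x^{(1)})-\inf f\le\Delta'\triangleq\Delta+\delta\big(1+\log(1/\omega)\big).$$
Let $x$ be strictly feasible with $e=\|x-\bar x\|\le2r$. Taylor's theorem and $r\le0.01$ give
$$\begin{aligned}\Phi(x)-\Phi(\bar x)&\le\varphi(x)-\varphi(\bar x)-re^2+\tfrac16e^3+\tfrac\delta{10}\big(e+\tfrac12e^2\big)\\&\le\varphi(x)-\varphi(\bar x)-\tfrac23re^2+\tfrac14r^3.\end{aligned}\tag{9}$$

We show below that each completed round lowers $\Phi$ by at least $r^3/3$. A round moves the center by at most $1$. By induction, every point constructed satisfies $\Phi\le\Phi(x^{(1)})+1$ and lies within $3\Delta'/r^3+2$ of $x^{(1)}$.

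At such a point all slacks are at least $\exp(-(\Delta'+1)/\mu)=2^{-\mathrm{poly}}$. Within half that distance of the point, the gradients of $\varphi$ and $\Phi$ are bounded by $2^{\mathrm{poly}}$.

Put $\varrho=\mu/(8L_1)$. We round each new point to a fixed grid of mesh $2^{-\mathrm{poly}}$. By the preceding bounds, the mesh can be chosen so that rounding preserves strict feasibility, moves the point by at most $r/2$, and changes $\varphi$ and $\Phi$ by at most $\mu\varrho^2/32$. All iterates then have polynomial length.

### B.2 Proof of Lemma 3

For $|s|\le1/2$ we have $|\log(1+s)-s+s^2/2|\le|s|^3$. Hence, if $\|h\|_x\le1/2$, then $x+h$ is strictly feasible and
$$\varphi(x+h)\le\varphi(x)+\nabla\varphi(x)^Th+\tfrac12h^T\nabla^2\varphi(x)h+\mu\|h\|_x^3.$$
Also $h^T\nabla^2\varphi(x)h\le2L_1\|h\|_x^2$.

Let $G$ be the matrix of the form $\|h\|_x^2$. At a rational point, $G$, $\nabla\varphi$ and $\nabla^2\varphi$ are rational, so Gaussian elimination tests both parts of (5) exactly.

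Start at $\bar x$. While $\|x-\bar x\|<r$ and (5) fails, take one of the following steps, scaled by a power of two so that $\varrho/2\le\|h\|_x\le\varrho$.

**Case 1)** The first inequality fails. Take $h$ along $-G^{-1}\nabla\varphi(x)$. The change in $\varphi$ is at most
$$-\tfrac\mu2\|h\|_x+2L_1\|h\|_x^2\le-\tfrac\mu4\|h\|_x.$$

**Case 2)** The second inequality fails. Symmetric elimination gives a rational $h$ with $h^T(\nabla^2\varphi(x)+\mu G)h<0$. Choose its sign so that $\nabla\varphi(x)^Th\le0$. The change in $\varphi$ is at most
$$-\tfrac\mu2\|h\|_x^2+\mu\|h\|_x^3\le-\tfrac\mu4\|h\|_x^2.$$

After rounding, either step has length at most $r$ and lowers $\varphi$ by at least $\mu\varrho^2/32$. Thus $\|x-\bar x\|\le2r$ throughout. By (9), the total decrease of $\varphi$ is at most $\Delta'+1$, so the number of steps is polynomial. ∎

### B.3 Proof of Lemma 4

Write $u=u(h)$ and $v=v(h)$. Differentiating (4) gives
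$$\nabla f(x)^Th-\mu\mathbf 1^Tu=\nabla\varphi(x)^Th+\big(\nabla f(x)-g-H(x-\bar x)\big)^Th-2r(x-\bar x)^Th+\mu\mathbf 1^TAh.$$
The last three terms have absolute values at most $\delta$, $2\delta$ and $\delta$. By (5),
$$|\nabla\varphi(x)^Th|\le\tfrac\mu2\big(1+m+\|v\|_1\big)\le\delta+\tfrac\mu2\|v\|_1.$$
Since $v\ge0$, we have $\mu\mathbf 1^Tu=\mu\|v\|_1-\delta$. Both bounds follow. ∎

### B.4 Proof of Lemma 5

The second part of (5) says that
$$h^THh+(2r+\mu)\|h\|^2+2\mu\|u(h)\|^2\ge0\quad\text{for all }h.$$
Since $\mu\le r$, the function
$$p_\xi(h)=h^THh+3r\|h\|^2+2\mu\|v(h)-\xi\|^2$$
is convex for every $\xi\in\mathbb R^m$. It also satisfies $p_\xi(h)\ge h^THh$.

Let $\mathcal N$ consist of the vectors $(12m/k)\,n$ with $n\in\mathbb Z_+^m$ and $\mathbf 1^Tn\le k$. It has $\binom{m+k}k$ elements. For each $\xi\in\mathcal N$, find a point of $K$ that minimizes $p_\xi$ to within $0.01\epsilon_H$. The ellipsoid method does this in polynomial time [21], because $K$ lies in the unit ball and contains the ball of radius $\min\{1,\min_js_j(x)\}$ about the origin. Return the point with the smallest value of $h^THh$.

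Let $h^*$ minimize $h^THh$ over $K$. Round each coordinate of $v(h^*)$ down to a multiple of $12m/k$. The result $\xi$ belongs to $\mathcal N$, and
$$\|v(h^*)-\xi\|^2\le\|v(h^*)-\xi\|_\infty\|v(h^*)\|_1\le144m^2/k.$$
By (3),
$$p_\xi(h^*)-h^{*T}Hh^*\le3r+288\,\delta m/k\le0.06\epsilon_H.$$
Adding the error of the convex solver proves the lemma. ∎

### B.5 Proof of Theorem 2

A round ends in one of three ways.

**Case 1) (line 2).** Here $r\le\|x-\bar x\|\le2r$. By (9), $\Phi$ falls by at least $5r^3/12$.

In the other two cases, $\|x-\bar x\|<r$ and (5) holds. Moreover $\|H-\nabla^2f(x)\|\le2r\le0.02\epsilon_H$.

**Case 2) (line 3).** Lemma 4 gives (2a), since $6\delta\le\epsilon_G$. It also shows that every direction $h'$ tested in (2b) lies in $K$. By Lemma 5,
$$h'^T\nabla^2f(x)h'\ge-(0.9+0.07+0.02)\epsilon_H.$$
The output is therefore an $(\epsilon_G,\epsilon_H)$-SOSP2.

**Case 3) (line 4).** Now $h^T\nabla^2f(x)h\le-0.88\epsilon_H$. Since $h\in K$, Lemma 4 gives $\nabla f(x)^Th\le22\delta$. Let $t=\epsilon_H/2$. Each slack at $x+th$ is at least $1-t$ times its value at $x$, so
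$$\mu B(x+th)-\mu B(x)\le\delta t-\delta\log(1-t)\le3\delta t.$$
Taylor's theorem gives
$$\Phi(x+th)-\Phi(x)\le25\delta t-0.44\epsilon_Ht^2+\tfrac16t^3\le-0.08\epsilon_H^3.$$
By (9), $\Phi(x)\le\Phi(\bar x)+r^3/4$. Since $r^3\le10^{-6}\epsilon_H^3$, the round lowers $\Phi$ by more than $r^3/3$, including the rounding error.

There are thus at most $1+3\Delta'/r^3$ rounds, each with one evaluation. The value $r^2$ is within a factor $4$ of the right side of (3), which gives the stated count. The time bound follows from Lemmas 3 and 5. ∎

## C Remaining Proofs

### C.1 Proof of Proposition 1

Use the rounds of GRAB with $\mu=0$, and let $r$ be the largest power of $1/2$ with $\delta=r^2\le10^{-4}\epsilon$. The model $\varphi$ is then quadratic with $\|\nabla^2\varphi\|\le2$, and (9) holds for all feasible points within $2r$ of $\bar x$. While $\|x-\bar x\|<r$, apply the following steps, which are those of SNAP [1] adapted to the model.

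1. Let $p=\pi_{\mathcal X}(x-\nabla\varphi(x))-x$. If $\|p\|>\delta$, move along $p$ by a distance in $[\delta/4,\delta/2]$. Since $\nabla\varphi(x)^Tp\le-\|p\|^2$, this lowers $\varphi$ by at least $\delta^2/8$.
2. Otherwise, suppose that $H+3rI$ is not positive semidefinite on the coordinates that are not at a bound. Find $h$ supported on them with $h^T\nabla^2\varphi\,h<-r\|h\|^2$, $\nabla\varphi(x)^Th\le0$ and $r/4\le\|h\|\le r/2$. Move toward $x+h$, stopping at the first new bound. Either $\varphi$ falls by at least $r^3/32\ge\delta^2/8$, or a new bound becomes active and $\varphi$ does not increase.
3. Otherwise, output $x$.

At most $m$ consecutive steps can merely activate a bound. Round to a grid fine enough that each rounding costs at most $\delta^2/(16m+16)$. This keeps zero coordinates at zero and preserves feasibility. Each round then takes polynomial time and ends with $\varphi(x)\le\varphi(\bar x)+\delta^2/16$.

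By (9), a round that reaches distance $r$ lowers $f$ by at least $r^3/3$. Hence there are $\mathcal O(\epsilon^{-3/2})$ rounds.

At the output, $\|\nabla f(x)-\nabla\varphi(x)\|\le3\delta$. Since projection is nonexpansive, the first-order measure in Definition 1 is at most $4\delta\le\epsilon$. On the coordinates that are not at a bound, $\nabla^2f(x)\succeq-5rI\succeq-\sqrt\epsilon\,I$. ∎

### C.2 Proof of Theorem 3

For the upper bound, run GRAB with parameter $k'=\max\{1,\lfloor k/\log_2(m+1)\rfloor\}$. Then
$$\binom{m+k'}{k'}\le(m+1)^{k'}\le2^k(m+1),$$
and Theorem 2 applies with $\omega=1/m$.

For the lower bound, we first show that $\Omega(\epsilon^{-3/2})$ evaluations are needed regardless of time, as in [11]. Use (6) with $Q=I$ and $4C_0\epsilon\le\eta^2<16C_0\epsilon$. By Lemma 2, with fewer than $\eta^{-3}$ evaluations the output violates (2a) with probability at least $5/6$. This remains true after a perturbation with $\|C_0q\|\le\eta^2/8$.

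On the instances of Theorem 1, the allowed time is $\tau=2^k(m/\epsilon)^{\mathcal O(1)}$. Take $\ell=\lceil C'k\log^{a+2}(m/\epsilon)\rceil$ for a sufficiently large constant $C'$. Assumption 2 then gives $\mathsf{SAT}(\ell)>(\tau m/\epsilon)^C$, while $n(\ell)=\widetilde{\mathcal O}(k)$.

If $M=\lfloor m/n(\ell)\rfloor\ge C/\sqrt\epsilon$, Theorem 1 forces
$$c(M/\sqrt\epsilon)^{3/2}=\widetilde\Omega\Big(\big(m/(k\sqrt\epsilon)\big)^{3/2}\Big)$$
evaluations. Otherwise $m/(k\sqrt\epsilon)=\widetilde{\mathcal O}(1/\epsilon)$, and the first lower bound suffices. In both cases, taking $q$ uniform in a small ball gives SC almost surely, as in Appendix A.4. ∎
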